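# Parametric minimum cut problems that almost satisfy the ordered selection condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brumelle, Granot and Liu [Discrete Optim. 2 (2005) 123–134] gave a condition on pairs of variable arcs in a directed network under which parametric minimum cuts can be selected from a single chain. We determine how many chains are needed when $k$ pairs violate it. The worst case is exactly $2^k$. It is attained on $6k$ nodes, with capacities affine in one parameter, and with no arc in more than one violating pair. In acyclic networks the worst case is $2^{\Theta(\sqrt{k})}$, and it is polynomial in $k$ if each arc lies in a bounded number of violating pairs. We also show that the condition, which was stated to be necessary as well as sufficient, is not necessary in networks with directed cycles, and we give a corrected characterization.

*MSC:* 90C31; 90C27; 90C35

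*Keywords:* Parametric maximum flow; Minimum cut; Chain cover; Lower bound

## 1. Introduction

This paper is concerned with the limits of nestedness in parametric minimum cut problems. Gallo, Grigoriadis and Tarjan (GGT) [6] exploited the fact that minimum cuts are nested when the capacities at the source rise and those at the sink fall. Arai, Ueno and Kajitani (AUK) [2] obtained a totally ordered, though not monotone, selection of minimum cuts when the capacities at one internal node rise. Brumelle, Granot and Liu (BGL) [3] unified these results. Their Condition II is a topological test applied to each pair of variable arcs. If every pair passes, then one chain contains a minimum cut for every value of the parameter.

Our objective is to find out how much of this conclusion survives when some pairs fail the test. Call such pairs *violating*. A simple branching argument shows that $2^k$ chains suffice when there are $k$ violating pairs. This looks wasteful, since $m$ variable arcs can form on the order of $m^2$ violating pairs and yet never need more than $2^m$ cuts. One might therefore expect a bound of $2^{O(\sqrt k)}$, and a far smaller one if each arc has only one violating partner. We prove the following.

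* Both expectations are false in general (Theorem 8). There is a network with $6k$ nodes, affine capacities and exactly $k$ violating pairs, which are disjoint, that has $2^k$ pairwise incomparable unique minimum cuts. Thus the bound $2^k$ is exact for every $k$.
* Both expectations are true in acyclic networks (Theorem 10 and Corollary 11). If there are $k\ge 1$ violating pairs and each arc lies in at most $d$ of them, then $64k^3\,2^{8\min(d,\sqrt k)}$ chains suffice. The exponential dependence on $d$ and on $\sqrt k$ cannot be avoided.
* There are networks in which all pairs of variable arcs are violating, and yet one chain always suffices (Theorem 13). One of them has eight nodes. Hence the "only if" parts of Theorem 12 and Corollary 13 of [3] fail as stated. The characterization becomes correct when two quantifiers are exchanged, and it is correct as stated for acyclic networks (Theorem 14 and Corollary 15).

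Exponentially many parametric minimum cuts were first exhibited by Carstensen [4]; see also Mulmuley [8] and, for two parameters under the GGT monotonicity assumptions, Allman, Lo and McCormick [1]. These works do not restrict the violating pairs, and Corollary 11 shows that an acyclic example needing $2^n$ chains must have $\Omega(n^2)$ of them. Our capacities form a geometrically scaled binary counter in the tradition of [4,8]. The new ingredient is the network that carries the counter, in which every level influences all later levels although arcs of different levels never form a violating pair. Its interlocking paths are in the spirit of the switch of Fortune, Hopcroft and Wyllie [5]. Other sufficient conditions for nestedness were developed by Granot, McCormick, Queyranne and Tardella [7], and the area is surveyed in [9].

Section 2 recalls Condition II and describes how two minimum cuts can cross. Section 3 contains the main construction, Section 4 treats acyclic networks, and Section 5 deals with necessity.

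## 2. Bypasses and the violation graph

Let $G=(N,A)$ be a directed network with source $s$ and sink $t$, without loops or multiple arcs. As in [3], all capacities are positive. We identify a cut with its source side $X$, where $s\in X$ and $t\notin X$, and order cuts by inclusion. Write $\bar X=N\setminus X$, let $(X,Y)$ be the set of arcs from $X$ to $Y$, and put $\delta(X)=(X,\bar X)$.

Following BGL, a class $\mathscr F=\mathscr F(A_v,A_v^+,A_v^-)$ is specified by a set $A_v$ of *variable* arcs and two disjoint subsets $A_v^+,A_v^-$ of it. Arcs in these subsets have *sign* $+$ and $-$, respectively. The other variable arcs are *unrestricted* and have no sign. A capacity function $c(\lambda;e)$, on an arbitrary parameter set $\Lambda$, belongs to $\mathscr F$ if it is constant outside $A_v$ and every difference $c(\lambda_2;\cdot)-c(\lambda_1;\cdot)$ is nonnegative on one of $A_v^+,A_v^-$ and nonpositive on the other. Thus two variable arcs *may move together* unless they have opposite signs, and *may move oppositely* unless they have the same sign.

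Let $w(c)$ be the least number of chains of cuts whose union contains a minimum cut for every $\lambda\in\Lambda$. Let $w(\mathscr F)$ be the maximum of $w(c)$ over $c\in\mathscr F$. A totally ordered selection exists for every member of $\mathscr F$ exactly when $w(\mathscr F)=1$. Minimum cuts are closed under intersection [10], so for each $\lambda$ there is a smallest one, which we denote by $X(\lambda)$.

The first lemma is implicit in [3, Lemma 7].

**Lemma 1.** *If $X$ is a minimum cut and $(u,v)\in\delta(X)$, then there is an $s$–$u$ path inside $X$ and a $v$–$t$ path inside $\bar X$.*

**Proof.** Let $S$ be the set of nodes reachable from $s$ inside $X$. Then $\delta(S)\subseteq\delta(X)$. Equality holds because $X$ is minimum and capacities are positive, so $u\in S$. The argument for $v$ is symmetric. □

**Definition 2.** A *bypass* between distinct arcs $e$ and $f$ is a pair of simple $s$–$t$ paths $P_e=P'_e\,e\,P''_e$ and $P_f=P'_f\,f\,P''_f$ such that no node of the *initial parts* $P'_e,P'_f$ lies on either of the *final parts* $P''_e,P''_f$. The arcs are *parallel* if a bypass exists. In a given bypass, $e$ is *front* if its tail lies on $P_f$, and *back* if its head lies on $P_f$. It is a *front arc* (*back arc*) with respect to $f$ if it is front (back) in every bypass between them.

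These are the notions of [3, Definitions 4 and 5]. BGL ask that the tail of a front arc be the *last* common node of the initial parts in every bypass, which is equivalent. Indeed, if $P'_f$ met $P'_e$ again after the tail of $e$, we could shortcut it along $P'_e$ and obtain a bypass in which $e$ is not front. The same applies to back arcs.

Consider the following statements about two parallel variable arcs.

(a) Both are front or both are back, and they have the same sign.

(b) One is front and the other is back, and they have opposite signs.

(c) One of them is both front and back.

**Condition II** (BGL). *Every pair of parallel variable arcs satisfies (a), (b) or (c), where "front" and "back" mean front arc and back arc with respect to the other.*

**Condition II′.** *Every bypass between two variable arcs satisfies (a), (b) or (c), where "front" and "back" refer to that bypass.*

A pair for which Condition II fails is *violating*. The *violation graph* $H$ has vertex set $A_v$ and the violating pairs as its edges. A bypass for which Condition II′ fails is an *obstruction*. The two arcs of an obstruction are clearly adjacent in $H$.

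In a bypass, an end of $e$ is *private* if it is not on $P_f$, and similarly for $f$. Two ends are *alike* if both are heads or both are tails.

**Lemma 3.** *A bypass between variable arcs $e,f$ is an obstruction if and only if one can choose a private end of each so that either the ends are alike and $e,f$ may move oppositely, or the ends are unlike and $e,f$ may move together.*

**Proof.** Let (a°) and (b°) denote (a) and (b) without the sign requirements. There are no alike private ends exactly when some arc is front and some arc is back, that is, when (b°) or (c) holds. There are no unlike private ends exactly when ($e$ is front or $f$ is back) and ($f$ is front or $e$ is back), that is, when (a°) or (c) holds. This proves the lemma when both arcs have signs. When one is unrestricted, note in addition that (a°) and (b°) together imply (c). □

The next lemma reworks the uncrossing argument of [3, Lemma 10 and Theorem 11] so as to locate the arcs responsible for a crossing.

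**Lemma 4.** *Let $c\in\mathscr F$, $c_i=c(\lambda_i;\cdot)$ and $\Delta=c_2-c_1$. If $X=X(\lambda_1)$ and $Y=X(\lambda_2)$ are incomparable, then there are variable arcs $e,f$ such that*

(i) *either $e\in(X\cap Y,\,X\setminus Y)$ and $\Delta(e)<0$, or $e\in(X\setminus Y,\,\bar X\cap\bar Y)$ and $\Delta(e)>0$;*

(ii) *either $f\in(X\cap Y,\,Y\setminus X)$ and $\Delta(f)>0$, or $f\in(Y\setminus X,\,\bar X\cap\bar Y)$ and $\Delta(f)<0$;*

(iii) *there is an obstruction between $e$ and $f$.*

*In particular, Condition II′ implies $w(\mathscr F)=1$, and hence so does Condition II.*

**Proof.** Let $S$ be the set of nodes reachable from $s$ inside $X\cap Y$. Let $T$ be the set of nodes that reach $t$ inside $\bar X\cap\bar Y$. Put $D=X\setminus Y$. We have the disjoint unions
$$\delta(S)=(S,\bar X)\cup(S,D),\qquad \delta(X)\supseteq(S,\bar X)\cup(D,T),$$
$$\delta(\bar T)=(Y,T)\cup(D,T),\qquad \delta(Y)\supseteq(Y,T)\cup(S,D).$$
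Since $S\subsetneq X$, the cut $S$ is not minimum for $c_1$, so the first line gives $c_1(S,D)>c_1(D,T)$. Since $Y$ is minimum for $c_2$, the second gives $c_2(D,T)\ge c_2(S,D)$. Hence $\Delta(D,T)>\Delta(S,D)$. There is therefore an arc $e\in(S,D)$ with $\Delta(e)<0$, or an arc $e\in(D,T)$ with $\Delta(e)>0$. This proves (i).

In the first case $e\in\delta(Y)$, and by Lemma 1 we can take $P'_e$ inside $S$ and $P''_e$ inside $\bar Y$. In the second case $e\in\delta(X)$, and we can take $P'_e$ inside $X$ and $P''_e$ inside $T$. In both cases the two parts are disjoint, $P'_e\subseteq X$ and $P''_e\subseteq\bar Y$.

Exchanging $X$ and $Y$ gives (ii), with disjoint paths $P'_f\subseteq Y$ and $P''_f\subseteq\bar X$. The four paths form a bypass. Since $P_f$ avoids $X\setminus Y$ and $P_e$ avoids $Y\setminus X$, the ends of $e$ and $f$ in these two sets are private. By (i) and (ii), they are alike exactly when $\Delta(e)\Delta(f)<0$. Lemma 3 now gives (iii). □

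For $C\subseteq A_v$, let $\mathscr F-C$ be the class in which the arcs of $C$ are no longer variable. Its violation graph is $H-C$.

**Lemma 5.** *We have $w(\mathscr F)\le2^{|C|}\,w(\mathscr F-C)$. Consequently, if there are $k$ violating pairs, then $w(\mathscr F)\le 2^k$.*

**Proof.** Let $c\in\mathscr F$. Only finitely many sets of minimum cuts can occur, so we may assume that $\Lambda$ is finite. Partition $\Lambda$ according to the set $F=C\cap\delta(X(\lambda))$. On the part belonging to $F$, define $c'\in\mathscr F-C$ as follows. Each arc of $F$ receives its least capacity over $\Lambda$, each arc of $C\setminus F$ receives its greatest, and the other capacities are unchanged.

For $\lambda$ in this part, $X=X(\lambda)$ and any cut $Y$,
$$c'(\lambda;\delta(Y))-c'(\lambda;\delta(X))\ \ge\ c(\lambda;\delta(Y))-c(\lambda;\delta(X))\ \ge\ 0.$$
Hence every minimum cut for $c'$ is a minimum cut for $c$, and $w(\mathscr F-C)$ chains suffice for the part. For the last assertion, let $C$ contain one arc of each violating pair and apply Lemma 4. □

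## 3. Each violating pair can double the number of chains

Fix $k\ge1$. The network $G_k$ has *levels* $j=1,\dots,k$. Level $j$ consists of the six nodes $s_j$, $t_j$, $u_j^\sigma$ and $p_j^\sigma$, where $\sigma\in\{+1,-1\}$. The source is $s_1$ and the sink is $t_1$. Put
$$M=2^k,\qquad K_j=(11M)^{k-j}\quad(0\le j\le k),\qquad D_j=\sum_{1\le i<j}2^{k-i}<M,$$
and let $\Lambda=[1-M,\,M-1]$. For each $\sigma$, the arcs and capacities are as follows.

| Arc | Range | Capacity |
|---|---|---|
| $a_j^\sigma=(s_j,u_j^\sigma)$ | $1\le j\le k$ | $K_j(M+\sigma\lambda)$ |
| $(p_j^\sigma,t_j)$ | $1\le j\le k$ | $K_j(M+D_j)$ |
| $(u_i^{-\sigma},p_j^\sigma)$ | $1\le i<j\le k$ | $K_j\,2^{k-i+1}$ |
| $(u_j^\sigma,p_j^\sigma)$ | $1\le j\le k$ | $K_0$ |
| $(u_j^\sigma,s_{j+1})$ and $(t_{j+1},u_j^\sigma)$ | $1\le j<k$ | $K_0$ |

The variable arcs are the $2k$ arcs $a_j^\sigma$, and $a_j^\sigma$ has sign $\sigma$.

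The last row is what controls the violation graph. A path through a variable arc of a later level uses one of $u_j^{+1},u_j^{-1}$ on its way in and the other on its way out. The third row transmits information between levels, but it provides no way around these two nodes.

**Lemma 6.** *If $i<j$, then $e=a_i^\sigma$ is both front and back in every bypass between $e$ and $f=a_j^\rho$.*

**Proof.** Let $2\le l\le j$. The only arcs from a level at least $l$ to a level below $l$ are the two arcs $(t_l,u_{l-1}^{\pm1})$. The path $P''_f$ runs from level $j$ to level $1$, so it contains $t_l$ and one of the nodes $u_{l-1}^{\pm1}$.

Now trace $P'_f$ backwards from its last node $s_j$. If it contains $s_l$, where $2\le l\le j$, then the preceding node is one of $u_{l-1}^{\pm1}$. The node before that is $s_{l-1}$ or $t_l$. It cannot be $t_l$, which lies on $P''_f$. By induction, $P'_f$ contains $s_i$ and one of $u_i^{\pm1}$. In particular, $e$ is front.

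The node $u_i^\sigma$ lies on $P''_e$, so $P'_f$ must use $u_i^{-\sigma}$. Hence $P''_f$ must use $u_i^\sigma$, and $e$ is back. □

For $\varepsilon\in\{+1,-1\}^k$, define
$$\lambda_\varepsilon=\sum_{j=1}^k\varepsilon_j2^{k-j}\in\Lambda,\qquad X_\varepsilon=\{s_j,\ u_j^{\varepsilon_j},\ p_j^{\varepsilon_j}:\ 1\le j\le k\}.$$

**Lemma 7.** *The cut $X_\varepsilon$ is the unique minimum cut at $\lambda_\varepsilon$.*

**Proof.** Call the arcs in the first three rows of the table *light* and the others *heavy*. Assign each light arc to the level of its head. The light arcs of level $l$ have total capacity $K_l(4M+6D_l)<10MK_l$. Since $\sum_{l>j}K_l=(K_j-1)/(11M-1)$,
$$\text{the light arcs of all levels }l>j\text{ have total capacity less than }K_j\qquad(0\le j\le k).\tag{1}$$
No heavy arc leaves $X_\varepsilon$. By (1) with $j=0$, no heavy arc leaves a minimum cut.

Suppose that $X\ne X_\varepsilon$ is a minimum cut at $\lambda=\lambda_\varepsilon$, and let $j$ be the first level on which the two cuts differ. We claim that $s_j\in X$ and $t_j\notin X$. For $j=1$ this holds by definition. For $j>1$, exactly one of $u_{j-1}^{\pm1}$ lies in $X$, and the heavy arcs in the last row give the claim.

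Put $r_j=\sum_{i\ge j}\varepsilon_i2^{k-i}$, so that $\varepsilon_jr_j\ge1$. Fix $\sigma$, and consider the total capacity of the light arcs of $\delta(X)$ that belong to level $j$ and meet $u_j^\sigma$ or $p_j^\sigma$. Since $(u_j^\sigma,p_j^\sigma)$ is heavy, there are three cases.

1. If both nodes are in $X$, the total is $K_j(M+D_j)$.
2. If neither is in $X$, the total is
$$K_j\Big(M+\sigma\lambda+\sum_{i<j}(1-\sigma\varepsilon_i)2^{k-i}\Big)=K_j(M+D_j+\sigma r_j).$$
3. If only $p_j^\sigma$ is in $X$, the total is $K_j(M+\sigma\lambda)+K_j(M+D_j)\ge K_j(M+D_j+1)$.

For $\sigma=\varepsilon_j$, case 1 is cheaper than the other two by at least $K_j$. For $\sigma=-\varepsilon_j$, the same is true of case 2. These are the choices made by $X_\varepsilon$. Hence the light arcs of level $j$ contribute at least $K_j$ more to $X$ than to $X_\varepsilon$.

The light arcs of earlier levels have both ends in earlier levels, so they contribute equally to the two cuts. By (1), those of later levels contribute less than $K_j$ to $X_\varepsilon$. Thus $X$ has larger capacity than $X_\varepsilon$, a contradiction. □

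**Theorem 8.** *For every $k\ge1$, the largest value of $w(\mathscr F)$ over all directed networks and all classes with $k$ violating pairs is exactly $2^k$. It is attained on a network with $6k$ nodes such that*

(i) *the violation graph is a perfect matching on the $2k$ variable arcs;*

(ii) *the capacities are affine in one real parameter, with integer coefficients of $O(k^2)$ bits;*

(iii) *there are $2^k$ pairwise incomparable cuts, each of which is the unique minimum cut at some parameter value. In particular, the minimum cut value has at least $2^k-1$ breakpoints.*

**Proof.** The upper bound is Lemma 5. Consider $G_k$, for which (ii) is immediate. The cuts $X_\varepsilon$ are distinct and all have $3k$ nodes, so they are pairwise incomparable. Lemma 7 gives (iii), and hence $w(\mathscr F)\ge2^k$.

By Lemma 6, only the $k$ pairs $\{a_j^{+1},a_j^{-1}\}$ can be violating. All of them are, since otherwise Lemma 5 would give $w(\mathscr F)\le2^{k-1}$. □

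Note that Lemma 6 makes no use of signs. If one variable arc on each level of $G_k$ is held constant, the other $k$ may change arbitrarily, and a single chain suffices.

## 4. Acyclic networks

We next show that the directed cycles in $G_k$ are essential. In this section $G$ is acyclic, and its nodes are numbered in topological order. The *span* of an arc $(u,v)$ is $v-u$.

A node $u$ *dominates* $u'$ if every $s$–$u'$ path contains $u$. A node $v$ *postdominates* $v'$ if every $v'$–$t$ path contains $v$. Both relations are reflexive and transitive. We will use the following fact:
$$\text{if }z\text{ reaches }t\text{ and }b\le b'\text{ both postdominate }z,\text{ then }b'\text{ postdominates }b.\tag{2}$$
To see this, append an arbitrary $b$–$t$ path to a $z$–$b$ path. The node $b'$ must lie on the appended part.

An arc $(u,v)$ *encloses* $(u',v')$ if $u$ dominates $u'$ and $v$ postdominates $v'$.

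**Lemma 9.** *Let $G$ be acyclic.*

(i) *If $X$ is a minimum cut, $f\in\delta(X)$ and $e\ne f$ encloses $f$, then $e\in\delta(X)$ and $e$ has larger span than $f$.*

(ii) *Let $e,f$ be parallel. If both are front in some bypass, they have the same tail. If both are back in some bypass, they have the same head. If $e$ is a front arc and a back arc with respect to $f$, then $e$ encloses $f$.*

**Proof.** For (i), the ends of $e$ lie on the two paths that Lemma 1 provides for $f$. The first two assertions of (ii) follow from the topological order.

For the last assertion, write $e=(u,v)$ and $f=(u',v')$. Any one bypass shows that $u\le u'<v'\le v$. Every path from $s$ to $u$ or $u'$ is therefore disjoint from every path from $v$ or $v'$ to $t$. So all choices of these four paths give bypasses, and $e$ encloses $f$. □

**Theorem 10.** *Let $G$ be acyclic, and let the violation graph of $\mathscr F$ have $k\ge1$ edges and maximum degree $d$. Then $w(\mathscr F)\le64k^3\,2^{8d}$.*

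**Proof.** Fix $c\in\mathscr F$. We divide the cuts $X(\lambda)$ into at most $64k^32^{7d}$ groups, and then divide each group into at most $2^d$ chains.

Let $B$ be the set of non-isolated vertices of $H$, so that $|B|\le2k$. Split it into $B^+$, $B^-$ and the set $B^0$ of its unrestricted arcs. Let $\Gamma(e)$ be the neighbourhood of $e$ in $H$. By Lemma 1, any two arcs leaving the same minimum cut are parallel.

*Step 1: signatures.* Let $X=X(\lambda)$ and $\sigma\in\{+,-,0\}$. If $B^\sigma\cap\delta(X)$ is nonempty, choose an arc $e^\sigma=(x,y)$ of least span in it, and call this arc the *anchor*. By Lemma 9(i), the anchor encloses no other arc of $B^\sigma\cap\delta(X)$.

Among the arcs of $B^\sigma\cap\delta(X)$ that do not enclose the anchor, let $O^\sigma$ consist of those with tail $x$, and $I^\sigma$ of those with head $y$. An arc of $B^\sigma\cap\delta(X)$ outside $\Gamma(e^\sigma)\cup\{e^\sigma\}$ satisfies (a) or (c) together with the anchor. Lemma 9(ii) therefore gives the following.

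> (∗) Every arc of $B^\sigma\cap\delta(X)$ lies in $\Gamma(e^\sigma)$, or encloses $e^\sigma$, or, if $\sigma\ne0$, lies in $O^\sigma\cup I^\sigma$.

Any $g\in O^\sigma$ and $h\in I^\sigma$ are adjacent in $H$. Indeed, they have different tails and different heads, so (a) fails, and they do not have opposite signs, so (b) fails. If either enclosed the other, it would enclose $(x,y)$, so (c) fails as well.

The *signature* of $X$ records, for each $\sigma$, either that $B^\sigma\cap\delta(X)$ is empty, or the anchor together with the set $\Gamma(e^\sigma)\cap\delta(X)$. For each anchor with $\sigma\neq0$, it records one further item:

* if $O^\sigma$ and $I^\sigma$ are both nonempty, one pair $(g,h)\in O^\sigma\times I^\sigma$ and the set $(\Gamma(g)\cup\Gamma(h))\cap\delta(X)$;
* otherwise, the flag *out* if $I^\sigma=\emptyset$, and the flag *in* if $I^\sigma\ne\emptyset$.

A pair $(g,h)$ is an oriented edge of $H$, and it determines the anchor. So there are at most $1+4k2^d+2k8^d\le4k8^d$ possibilities for each $\sigma\ne0$, and at most $1+2k2^d\le4k2^d$ for $\sigma=0$. Altogether there are at most $64k^32^{7d}$ signatures.

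*Step 2: crossings within a group.* Let $\mathscr X$ be the set of cuts $X(\lambda)$ with a given signature. Call an arc of $B$ *unsettled* if it lies in $\delta(X)$ for some but not all $X\in\mathscr X$, and *settled* otherwise. Let $U^\sigma$ be the set of unsettled arcs of $B^\sigma$.

The neighbours of an anchor are settled. So are the arcs that enclose an anchor, by Lemma 9(i). Thus (∗) gives $U^0=\emptyset$. If a pair $(g,h)$ is recorded for $\sigma$, then $O^\sigma\cup I^\sigma\subseteq\Gamma(g)\cup\Gamma(h)$ for every $X\in\mathscr X$, and so $U^\sigma=\emptyset$. Hence $U^\sigma$ can be nonempty only if a flag is recorded for $\sigma$. All its arcs then share the tail of the anchor if the flag is *out*, and share its head if the flag is *in*.

Let $X,Y\in\mathscr X$ be incomparable, and take $e,f$ from Lemma 4. They lie in $B$, and each belongs to exactly one of $\delta(X),\delta(Y)$, so both are unsettled. An unsettled arc with flag *out* has its tail in $X\cap Y$, so it falls under the first alternative of Lemma 4(i) or (ii). One with flag *in* has its head in $\bar X\cap\bar Y$, so it falls under the second. Therefore $\Delta(e)\Delta(f)<0$ exactly when the flags of $e$ and $f$ agree.

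Arcs of the same sign have the same flag and cannot move oppositely. So $e$ and $f$ have opposite signs, which forces their flags to agree. We conclude that:

* $\mathscr X$ is a chain unless $U^+$ and $U^-$ are both nonempty and have the same flag;
* two members of $\mathscr X$ that cut the same arcs of $U^+$ are comparable.

It remains to show that $|U^+|\le d$ in the exceptional case. We do this by proving that every arc of $U^+$ is adjacent in $H$ to every arc of $U^-$.

*Step 3: two stars.* Assume that both flags are *out*. The argument for *in* is obtained by reversing all arcs and exchanging $s$ and $t$. Name the sets $U^+,U^-$ as $U,V$ so that the common tail $x$ of $U$ and the common tail $y$ of $V$ satisfy $x\le y$. Let $f_0=(y,b_0)$ be the anchor with the sign of $V$. Both $x$ and $y$ belong to every member of $\mathscr X$.

Fix $e=(x,a)\in U$, and take $X_1,X_2\in\mathscr X$ with $e\in\delta(X_1)\setminus\delta(X_2)$. By Lemma 1, we may choose paths from $s$ to $x$ and to $y$ inside $X_1$, and an $a$–$t$ path $Q$ outside $X_1$. Let $z$ be the first node of $Q$ with $z>y$.

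Let $f=(y,b)\in V\cup\{f_0\}$. For any $z$–$t$ path $R$ and any $b$–$t$ path $R'$, we obtain a bypass between $e$ and $f$ from the two chosen initial parts and the final parts $Q[a,z]R$ and $R'$. If $e$ and $f$ are not adjacent in $H$, then (b) or (c) holds, so one of them is a back arc. Letting $R$ and $R'$ vary, we obtain
$$b\text{ postdominates }z,\qquad\text{or}\qquad a=z\text{ and }z\text{ postdominates }b.\tag{3}$$

Since $e$ is unsettled, it is not adjacent to $f_0$, so (3) holds with $b=b_0$. If $a$ postdominated $b_0$, then Lemma 1 applied to $f_0\in\delta(X_2)$ would give $a\notin X_2$, and hence $e\in\delta(X_2)$. So $b_0$ postdominates $z$.

Now suppose that some $f=(y,b)\in V$ is not adjacent to $e$. By (3), together with (2) or transitivity, one of $b,b_0$ postdominates the other. Thus one of $f,f_0$ encloses the other. If $f$ encloses $f_0$, then $f$ is settled, a contradiction. If $f_0$ encloses $f$, then $f_0$ cannot be the anchor of a cut $X\in\mathscr X$ with $f\in\delta(X)$, again a contradiction. Hence $e$ is adjacent to all of $V$. □

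**Corollary 11.** *Let $k\ge 1$. Over acyclic networks and classes with at most $k$ violating pairs, the largest value of $w(\mathscr F)$ lies between $2^{\lfloor\sqrt k\rfloor}$ and $64k^3\,2^{8\sqrt k}$. Moreover, for every $r\ge1$ there is an acyclic network with affine capacities that needs $2^r$ chains and whose violation graph is a subgraph of $K_{r,r}$.*

**Proof.** Let $C$ be the set of vertices of $H$ of degree greater than $\sqrt k/2$. Then $|C|\le4\sqrt k$. By Theorem 10, or by Lemma 4 if $H-C$ has no edges, $w(\mathscr F-C)\le64k^32^{4\sqrt k}$. Lemma 5 gives the upper bound.

For the lower bounds, start from $G_r$ and delete the arcs in the last row of the table. Then merge all the nodes $s_j$ into $s$ and all the nodes $t_j$ into $t$. The result is acyclic. The proof of Lemma 7 used the deleted arcs only to show that $s_j\in X$ and $t_j\notin X$, which now holds automatically. So $2^r$ chains are needed. Variable arcs of the same sign share the tail $s$ and satisfy (a), so $H\subseteq K_{r,r}$. Taking $r=\lfloor\sqrt k\rfloor$ completes the proof. □

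The following example shows that some dependence on $k$ must remain in Theorem 10, even when $d=1$.

**Example 12.** Take nodes $s=p_0,p_1,\dots,p_k,q_k,\dots,q_1,q_0=t$, in this topological order. For $1\le j\le k$, add unrestricted variable arcs $a_j=(p_{j-1},p_j)$ and $b_j=(q_j,q_{j-1})$, and arcs $(p_{j-1},q_j)$ and $(p_j,q_{j-1})$ of capacity $1$.

If $i<j$, every $s$–$t$ path through $a_j$ or $b_j$ has $p_i$ in its initial part and $q_i$ in its final part. So neither arc is parallel to $a_i$ or $b_i$, and only the pairs $\{a_j,b_j\}$ can be violating.

At $\lambda=j$, give $a_j$ and $b_j$ capacity $1/2$, and the other variable arcs capacity $2k$. The cut $\{p_0,\dots,p_{j-1},q_j\}$ has capacity $2j-1<2k$. Every minimum cut therefore contains $p_i$ and omits $q_i$ for all $i<j$, which already costs $2j-2$. It must also cut the paths $p_{j-1},p_j,q_{j-1}$ and $p_{j-1},q_j,q_{j-1}$, at a total cost of at most $1$. So it contains $q_j$ and omits $p_j$. Minimum cuts for different values of $j$ are thus incomparable, and $k$ chains are needed.

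## 5. The necessity of Condition II

Theorem 8 shows that a very sparse violation graph can force exponentially many chains. At the other extreme, a complete violation graph need not force a second chain.

**Theorem 13.** *For every $r\ge2$ there is a network with $2r+4$ nodes and $r$ unrestricted variable arcs in which every pair of variable arcs violates Condition II, and yet every capacity function in the class has a totally ordered selection of minimum cuts.*

**Proof.** The nodes are $s,t,u,v$, $x_1,\dots,x_r$ and $y_1,\dots,y_r$. The variable arcs are $e_i=(x_i,y_i)$. The constant arcs are
$$(s,u),\ (s,v),\ (u,t),\ (v,t),\ (u,x_1),\ (v,x_r),\ (y_1,v),\ (y_r,u),$$
together with arcs in both directions between $x_i$ and $x_{i+1}$, and between $y_i$ and $y_{i+1}$, for $i<r$.

A simple $s$–$t$ path through $e_i$ enters the ladder formed by the nodes $x_l,y_l$ through one of $u,v$ and leaves it through the other. It must then go directly to $t$. So there are exactly two such paths:
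$$L_i=\langle s,u,x_1,\dots,x_i,y_i,\dots,y_1,v,t\rangle,\qquad R_i=\langle s,v,x_r,\dots,x_i,y_i,\dots,y_r,u,t\rangle.$$

Let $i<j$. A bypass cannot have $u$ in both an initial and a final part, so the bypasses between $e_i$ and $e_j$ are exactly $(L_i,L_j)$ and $(R_i,R_j)$. In the first, $e_i$ is front and back while $e_j$ is neither. In the second, the roles are exchanged. Neither arc is therefore a front arc or a back arc with respect to the other, and the pair is violating.

However, (c) holds in each bypass. So Condition II′ holds, and Lemma 4 gives $w(\mathscr F)=1$. □

Already for $r=2$, this contradicts the "only if" parts of [3, Theorem 12 and Corollary 13]. The proof given there places capacities on a single bypass, and the failure of Condition II does not guarantee that any single bypass is an obstruction. When an obstruction is available, that method works and gives the following characterization.

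**Theorem 14.** *In any directed network, every capacity function in $\mathscr F$ has a totally ordered selection of minimum cuts if and only if Condition II′ holds.*

**Proof.** Sufficiency is Lemma 4. For necessity, take an obstruction between $e$ and $f$, with private ends $y$ of $e$ and $z$ of $f$ chosen as in Lemma 3. Neither of these nodes is $s$ or $t$. In $P_e\cup P_f$, the node $y$ meets exactly two arcs, namely $e$ and another arc $e'$ of $P_e$. Likewise, $z$ meets only $f$ and another arc $f'$ of $P_f$. These four arcs are distinct.

Give $e'$ and $f'$ capacity $2$, and let the capacities of $e$ and $f$ take values in $\{1,3\}$. Give the other arcs of $P_e\cup P_f$ capacity $6$. Give all remaining arcs constant capacities with sum less than $1$.

Let $S$ and $T$ be the node sets of the initial and final parts, respectively, with $y$ and $z$ removed. Some cut containing $S$ and missing $T$ has capacity less than $5$. Every cut that omits a node of $S$ or contains a node of $T$ cuts an arc of capacity $6$. Hence every minimum cut contains $S$, misses $T$, and cuts the cheaper of $e,e'$ and the cheaper of $f,f'$. Consequently, a chosen head lies on the source side exactly when its variable arc has capacity $3$, and a chosen tail does so exactly when its variable arc has capacity $1$.

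Choose the capacities at $\lambda_1$ so that every minimum cut contains $y$ but not $z$. Switch both capacities at $\lambda_2$, so that every minimum cut contains $z$ but not $y$. The two arcs move oppositely if the ends are alike, and together otherwise. By the choice of $y$ and $z$, this capacity function belongs to $\mathscr F$. It has no totally ordered selection. □

**Corollary 15.** *In an acyclic network, Conditions II and II′ are equivalent. Hence, in such a network, $w(\mathscr F)=1$ if and only if Condition II holds.*

**Proof.** Condition II always implies Condition II′. Assume Condition II′, and let $e,f$ be parallel variable arcs. If they have the same sign and a common tail or a common head, they satisfy (a) in the sense of Condition II.

Otherwise, by Lemma 9(ii), (a) holds in no bypass. So in each bypass some arc is front and some arc is back. If the tails coincide, both arcs are always front. If they differ, the arc with the later tail is never front, so the other always is. The same reasoning applies to the heads. Thus being front or back does not depend on the bypass, and the pair satisfies Condition II. □
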